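# WORST-CASE OPTIMALITY OF CONSTANT COEFFICIENTS FOR ERROR FEEDBACK AND DECENTRALIZED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many learning algorithms recompute a scalar coefficient at every iteration from the vectors they store. A recent example is A-DEFEAT, which discounts its compression residual by a ratio of two norms. Whether this rule converges faster than every fixed discount was left open. We show that in the worst case it does not, for a general reason. For a broad family of first-order methods, no continuous, scale-free, time-invariant rule has a better linear rate than the best constant coefficients. The rule may use memory and global information, and the worst case ranges over dimensions, objectives, compressors and initial states. A second theorem gives the same conclusion for long-run stochastic non-convex guarantees on bounded runs. Lower bounds for constant coefficients therefore extend to all such rules at once. As applications, we determine the optimal complexity of adaptively discounted gossip on rings and show that adaptive heavy-ball methods of this kind do not accelerate.

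## 1 INTRODUCTION

Decentralized learning trains a shared model through messages between neighboring nodes. These messages are usually compressed, and error feedback stores the discarded part for later transmission. Stability then depends on a few scalars, such as the stepsize, the consensus gain (Koloskova et al., 2019; Zhao et al., 2022) and the fraction of the residual that is fed back (Gao et al., 2023).

Anonymous (2026) proposed A-DEFEAT and A-DEFEAT-GT, in which each node recomputes this fraction from its current update and residual. The motivation is that a fixed value corrects too little at some times and too much at others. The same reasoning underlies Polyak stepsizes, Barzilai–Borwein stepsizes and adaptive momentum.

The theory of such rules has two gaps. First, the analysis of A-DEFEAT does not separate its rule from a fixed discount, as its Appendices D.2 and H point out. Second, lower bounds for adaptive coefficients usually concern one formula, so a better formula always remains possible. There is reason to expect one. Varying the stepsize of gradient descent gives a polynomial speedup (Altschuler & Parrilo, 2025), and a simple feedback rule converges superlinearly on two-dimensional quadratics (Barzilai & Borwein, 1988). This leads to the following question.

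*Can a rule that reads its coefficients from the current state have a better convergence guarantee than every constant choice?*

For continuous rules the answer is no. Our contributions are as follows.

- We prove that the best worst-case linear rate over all continuous scale-free rules equals the best rate over constants (Theorem 4.3). The result holds for every method of the form in Definition 4.1, every network and every compression level.
- We prove the same equality for long-run stochastic non-convex guarantees on bounded runs, without scale invariance (Theorem 4.4). Both theorems cover the rule of A-DEFEAT and A-DEFEAT-GT.
- We solve the design problem for discounted gossip on rings with spectral gap $\rho$ and compression level $\beta=1-\delta$. The best rule shared by all nodes needs $\Theta(1/(\delta^2\rho))$ iterations per constant error reduction at unit gain, and $\Theta(1/(\delta\rho))$ if it also controls the gain. For random sparsification, a constant discount achieves $O(1/\rho+1/\delta^2)$.
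- We extend the non-acceleration theorem for heavy ball (Goujaud et al., 2023) from constant parameters to all continuous scale-free rules.

## 2 RELATED WORKS

Recent guarantees for compressed learning mostly concern fixed coefficients. Examples are compressed exact diffusion (Alghunaim & Yuan, 2026), accelerated compressed gossip (Yang et al., 2026) and the tight error-feedback analyses of Berg Thomsen et al. (2026). Anonymous (2026) analyzes an adaptive discount through transfer functions, and Appendix D.2 uses that technique.

Several individual rules are known not to improve on constants. For exact line search, this goes back to Akaike (1959) on quadratics and was proved for smooth strongly convex functions by de Klerk et al. (2017). Barré et al. (2020) analyze Polyak steps, and Li et al. (2026) give lower rates for Barzilai–Borwein steps. Drori & Taylor (2020) convert subspace searches into predetermined coefficients. The preprint arXiv:2612.34814 uses minimax duality and replication to match adaptive averaging and batching by data-independent plans.

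These last two works compare adaptivity with plans that may vary in time. A comparison with constants is a stronger conclusion, because schedules can be polynomially faster than constants (Altschuler & Parrilo, 2025; Jeong & Hong, 2026). It also requires hypotheses, since unrestricted adaptive stepsizes can be faster still (arXiv:2612.38130). To our knowledge, no earlier result compares all continuous time-invariant rules with constants.

In control theory, Khargonekar & Poolla (1986) show that nonlinear controllers do not improve worst-case disturbance attenuation when the competing linear controller is unrestricted. Our comparison keeps the memory and communication pattern fixed. Its mechanism is topological, in the spirit of Brockett (1983).

The proof adapts four known ideas. These are the convexity of Gram data (Taylor et al., 2017), the summability argument of Datko (1972), the weighting of an orbit near its critical exponent (Patterson, 1976), and fixed-point constructions of balanced growth (Solow & Samuelson, 1953).

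## 3 PROBLEM FORMULATION AND ASSUMPTIONS

The $n$ nodes minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^N$. The mixing matrix $W$ is symmetric and doubly stochastic. Write $\mathcal L:=I-W$ and $\rho:=1-\|W-\mathbf 1\mathbf 1^\top/n\|_2$. Vectors are stored as columns, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

An *instance* consists of a dimension $N$, objectives $f_i$, an initial state, and oracles. We impose the oracle conditions conditionally on the past, which is how convergence proofs use them.

**Assumption 3.1 (Oracles).** Call $k$ has an independent seed $\zeta_k$, uniform on a finite set. A gradient call returns $\nabla f_i(z)+\xi_k(z)$, and a compression call returns $\mathcal C_k(b)$. The maps $\xi_k,\mathcal C_k$ may depend on $\zeta_1,\dots,\zeta_k$. For all inputs and all values of the earlier seeds,
$$\mathbb E_{\zeta_k}\xi_k(z)=0,\qquad \mathbb E_{\zeta_k}\|\xi_k(z)\|^2\le\sigma^2,\qquad \mathbb E_{\zeta_k}\|\mathcal C_k(b)-b\|^2\le\beta\|b\|^2. \tag{1}$$
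Here $0\le\beta<1$, and $\delta:=1-\beta$.

**Assumption 3.2 (Noiseless class).** We have $\sigma=0$. Each $f_i$ is $L$-smooth and $\ell$-strongly convex, where $0\le\ell\le L$, and $\nabla f_i(0)=0$.

The case $L=0$ is average consensus. For gradient tracking, the condition $\nabla f_i(0)=0$ is a normalization: move the minimizer of $f$ to the origin and subtract the local linear terms, which sum to zero.

**Assumption 3.3 (Non-convex class).** Each $f_i$ is $L$-smooth, $f$ is bounded below, and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\epsilon^2$ for all $x$. We allow $\epsilon=\infty$.

## 4 ADAPTIVE RULES AND CONVERGENCE ANALYSIS

### 4.1 Methods and rules

**Definition 4.1 (Method).** The *state* $s_t$ is a fixed number of vectors in $\mathbb R^N$. The *observed vectors* $o_t=o(s_t)$ are fixed linear combinations of these vectors and of gradients $\nabla f_i$ at fixed linear combinations of them. One iteration is
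$$s_{t+1}=\Psi\big(s_t,\;o_tA(\theta_t)\big),\qquad \theta_t\in\Theta. \tag{2}$$
The set $\Theta$ is nonempty, compact, convex and finite-dimensional, and $A$ is a continuous matrix-valued function. The map $\Psi$ is a fixed finite sequence of linear combinations, gradient calls and compression calls. Linear relations among the stored vectors that (2) preserves may be imposed on $s_0$.

**Definition 4.2 (Snapshot and rule).** The *snapshot* $S_t=S(s_t)$ consists of the Gram matrix $o_t^\top o_t$ and a fixed finite list of differences $h(z)-h(z')$. Here $h\in\{f,f_1,\dots,f_n\}$, the points $z,z'$ are fixed linear combinations of stored vectors, and $z-z'$ and $\nabla h(z)$ are observed. Let $\mathcal S$ be the closure of the set of snapshots in the class considered. A *rule* is a map $\phi:\mathcal S\times\Theta\to\Theta$, used as
$$\theta_t=\phi(S_t,\theta_{t-1}).$$
It is *scale-free* if $\phi(cS,\theta)=\phi(S,\theta)$ for all $c>0$. A *continuous scale-free* rule need only be continuous where $S\ne0$.

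A rule sees the observed vectors of all nodes. It can use past vectors by storing them in $s_t$, and coordinates of $\theta$ that $A$ ignores serve as scalar memory. All worst cases below include the choice of $\theta_{-1}$. We identify $\theta\in\Theta$ with the constant rule.

### 4.2 Discounted error feedback

With $\Gamma_t:=\operatorname{diag}(\gamma_t^1,\dots,\gamma_t^n)$ and stored stochastic gradients $G_t$, A-DEFEAT is
$$
\begin{aligned}
B_t&=-\omega X_t\mathcal L-\eta G_t+E_t\Gamma_t,\\
X_{t+1}&=X_t+\mathcal C(B_t),\\
E_{t+1}&=E_t-\omega X_t\mathcal L-\eta G_t-\mathcal C(B_t).
\end{aligned}\tag{3}
$$
Compression acts on each column. A-DEFEAT-GT replaces $G_t$ by a tracker updated through compressed gossip. Both have the form (2), as do CHOCO-SGD, BEER, gradient descent, heavy ball and Nesterov's method. The published discount rule is
$$\gamma_t^i=\operatorname{clip}_{[g_c,\,2-g_c]}\big(\eta\|d_t^i\|/\|e_t^i\|\big),\qquad g_c:=1-1/\sqrt2, \tag{4}$$
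where $d_t^i$ is the local gradient or tracker. Its value is irrelevant when $e_t^i=0$.

### 4.3 Convergence Analysis

On the noiseless class, define
$$M_T(\phi):=\sup\frac{\mathbb E\|s_T\|^2}{\|s_0\|^2},\qquad r(\phi):=\limsup_{T\to\infty}M_T(\phi)^{1/T},\qquad r_*:=\inf_{\theta\in\Theta}r(\theta).$$
The supremum is over all instances with $s_0\neq0$.

**Theorem 4.3 (Constants attain the optimal linear rate).** *Let Assumptions 3.1 and 3.2 hold, and include all stored vectors among the observed vectors. For every method, every continuous scale-free rule $\phi$ and every $T\ge1$,*
$$M_T(\phi)\ge r_*^{\,T}.$$
*Consequently $\inf_\phi r(\phi)=\inf_{\theta}r(\theta)$. The bound also holds for rule (4).*

*If the method and the rule commute with a group of node permutations, the infimum defining $r_*$ may be restricted to coefficients fixed by that group.*

**Main proof idea.** We construct an instance on which the rule never changes its output. Placing instances in orthogonal subspaces adds their snapshots. For a fixed $\theta$, we combine all time shifts of a slow run, giving shift $a$ the weight $q^{-a}$, with $q$ slightly above $r(\theta)$. One iteration multiplies the combined snapshot by almost exactly $q$, which a scale-free rule cannot detect.

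The rule's response to this snapshot need not be $\theta$. We therefore make the construction continuous in $\theta$ and apply Brouwer's theorem. The difficulty is that $r$ is only known to be upper semicontinuous, and runs with different rates cannot be combined. Appendix B constructs a continuous common rate $q(\theta)$ to overcome this.

For the non-convex class, fix $D>0$ and a linear function $c$ of the snapshot. Define
$$Q_T(\phi):=\sup\Big\{\frac1T\sum_{t<T}\mathbb E\,c(S_t)\;:\;\mathbb E\|o_t\|^2\le D\text{ for all }t<T\Big\},\qquad Q(\phi):=\limsup_{T\to\infty}Q_T(\phi).$$

**Theorem 4.4 (Constants attain the optimal long-run guarantee).** *Let Assumptions 3.1 and 3.3 hold. For every method, every continuous rule $\phi$ and every $T\geq1$,*
$$Q_T(\phi)\ge\inf_{\theta\in\Theta}Q(\theta).$$
*Consequently $\inf_\phi Q(\phi)=\inf_\theta Q(\theta)$. The bound also holds for rule (4).*

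**Meaning for non-convex rates.** Let $\bar x_t$ be the average model. Store $\bar x_{t-1}$ and take
$$c(S_t)=\|\nabla f(\bar x_t)\|^2-K\big(f(\bar x_{t-1})-f(\bar x_t)\big).$$
Suppose that an adaptive method satisfies, uniformly over runs with $\mathbb E\|o_t\|^2\le D$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2\le \frac KT\,\mathbb E\big[f(\bar x_0)-f(\bar x_{T-1})\big]+V+o(1).$$
Descent arguments produce bounds of this form. Theorem 4.4 shows that for every $\varepsilon>0$, some constant coefficients satisfy the same bound with the same $K$ and with $V+\varepsilon$. Only the observed vectors must stay bounded. In (3) these can be gradients, residuals, increments and disagreements, so the models themselves may drift.

## 5 CONSEQUENCES

### 5.1 Discounting on sparse networks

Consider (3) with $G_t=0$. The average of $x_t^i+e_t^i$ is conserved, so we subtract it and use the state $(X_t,E_t)$ with $(X_t+E_t)\mathbf 1=0$. The lazy ring has self-weights $1/2$ and edge weights $1/4$.

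**Theorem 5.1 (Optimal adaptive discounting).** *Consider the lazy ring with $n\ge4$, and let $\delta\le1/12$. Let $\phi$ be a continuous scale-free rule that commutes with rotations of the ring and selects discounts in $[0,2]$.*

*(a) If $\omega=1$, then $r(\phi)\ge1-10\delta^2\rho$. The constant $\gamma=\delta\rho/12$ gives $r\le1-\delta^2\rho/48$.*

*(b) If $\omega=1$ and all discounts are at least $5\delta\rho$, then $r(\phi)\ge1$. This includes every such rule clipped to $[g_c,2-g_c]$.*

*(c) If $\phi$ also selects a common gain $\omega_t\in[0,1]$, then $r(\phi)\ge1-24\delta\rho$. The constants $\gamma=1$ and $\omega=\delta/12$ give $r\le1-\delta\rho/24$.*

Anonymous (2026) obtains a factor $1/(\delta\rho)$ and leaves its necessity open. Part (c) shows that no rule of this kind removes it from the gossip recursion under contractivity alone. For a narrower class of compressors, a constant discount does remove it.

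**Proposition 5.2 (Random sparsification).** *Let $W$ be positive semidefinite with $\rho>0$. Suppose that, given the past, $\mathbb E\,\mathcal C(b)=\delta b$ and $\mathbb E\|\mathcal C(b)\|^2\le\delta\|b\|^2$. With $G_t=0$, $\omega=1$ and $\gamma=\delta/8$, there is $C=C(\delta,\rho)$ such that*
$$\mathbb E\|s_T\|^2\le C\Big(1-\frac1{3/\rho+48/\delta^2}\Big)^T\|s_0\|^2.$$

This covers random-$k$ sparsification with $\delta=k/N$. When $\rho\le\delta^2$, it matches the order of uncompressed gossip.

Table 1. Complexity $1/(1-r)$ of the gossip recursion (3) on the lazy ring.

| Compressors | Gain | Discount | Complexity |
|---|---|---|---|
| Contractive | 1 | Any shared rule in $[g_c,2-g_c]$ | No linear rate |
| Contractive | 1 | Best shared rule | $\Theta(1/(\delta^2\rho))$ |
| Contractive | Best rule | Best shared rule | $\Theta(1/(\delta\rho))$ |
| Random-$k$ | 1 | Constant $\delta/8$ | $O(1/\rho+1/\delta^2)$ |

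### 5.2 The prescribed initialization

A-DEFEAT starts with equal models and zero residuals, whereas Theorem 4.3 ranges over all states. Two noisy iterations remove this difference.

**Proposition 5.3.** *Let $\beta,\sigma,\eta>0$. Run (3) with rule (4), or with any continuous scale-free discount rule that depends only on the snapshot of the current $X_t,E_t,G_t$. There is $c_0>0$ with the following property. For every $T$, some objectives as in Assumption 3.2 and some oracles satisfying (1) give*
$$\mathbb E\|(X_{T+2},E_{T+2})\|^2\ge c_0\,r_*^{\,T}$$
*from $X_0=E_0=0$, with no gradient noise after the first two iterations.*

### 5.3 Stepsizes and momentum

**Corollary 5.4 (Adaptive heavy ball does not accelerate).** *Let $n=1$ and $0<\ell<L$. Consider*
$$x_{t+1}=x_t-\eta_t\nabla f(x_t)+m_t(x_t-x_{t-1}),$$
*with $(\eta_t,m_t)$ chosen from a compact box by a continuous scale-free rule. Then $r(\phi)\ge1-C\ell/L$ for an absolute constant $C$. If $m_t\equiv0$, then $r(\phi)\ge\big(\frac{L-\ell}{L+\ell}\big)^2$.*

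*If the box has a positive lower bound on $\eta_t$, continuity is needed only where $x_t$, $x_{t-1}$ and $x_t-x_{t-1}$ are nonzero.*

The last statement admits clipped Polyak and Barzilai–Borwein stepsizes, as well as momentum formulas of Fletcher–Reeves or Polak–Ribière type.

## 6 CONCLUSION

Continuous time-invariant feedback on scalar coefficients does not improve the worst-case linear rates or long-run guarantees studied here. This answers the comparison question for adaptive discounting and reduces the search over adaptive rules to a finite-dimensional problem. Such rules may still replace tuning or exploit easy instances. An improvement in the worst case requires a different recursion or one of the features listed in Appendix F.

## A OPERATIONS ON INSTANCES

Write $\bar S_t(P,\theta)$ for the expected snapshot at time $t$ on instance $P$ with constant coefficient $\theta$. The lemmas of this section apply to both classes.

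**Lemma A.1 (Sums and shifts).**

*(i) Given finitely many instances $P_j$ and weights $p_j\ge0$ with $\sum_jp_j\le1$, some instance $P$ satisfies $\bar S_t(P,\theta)=\sum_jp_j\bar S_t(P_j,\theta)$ for all $t,\theta$. In the noiseless class, the sum of the weights is unrestricted.*

*(ii) Given $P,\theta$ and an integer $a\ge0$, some instance $P'$ satisfies $\bar S_t(P',\theta)=\bar S_{a+t}(P,\theta)$ for all $t$.*

*Proof.* For (i), discard zero weights and take the orthogonal sum of the spaces. Set
$$f_i(x)=\sum_jp_jf_i^{(j)}\big(x_j/\sqrt{p_j}\big).$$
On block $j$, use the initial state $\sqrt{p_j}s_0^{(j)}$ and the maps $\sqrt{p_j}\,\xi_k^{(j)}(\cdot/\sqrt{p_j})$ and $\sqrt{p_j}\,\mathcal C_k^{(j)}(\cdot/\sqrt{p_j})$, with product seeds.

Smoothness, strong convexity, boundedness below, unbiasedness and contractivity hold blockwise. The bounds $\sigma^2$ and $\epsilon^2$ are multiplied by $\sum_jp_j$. By induction, block $j$ of each generated vector is $\sqrt{p_j}$ times the corresponding vector on $P_j$. Inner products and function differences therefore add with weights $p_j$.

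For (ii), each of the finitely many seed histories of the first $a$ iterations defines an instance starting at $s_a$. Combine these by (i), with their probabilities as weights. □

Call an instance *tame* if, for all values of the seeds, each $\xi_k$ is constant in its input and each $\mathcal C_k$ is linear with $\|I-\mathcal C_k\|_2\le\sqrt\beta$.

**Lemma A.2 (Realizing expectations).** *Given $P,\theta,T$, there is a tame instance whose run with constant $\theta$ satisfies $S_t=\bar S_t(P,\theta)$ for all $t\le T$ and all seeds. If $\sigma=0$, it can be chosen deterministic.*

*Proof.* Identify the seed sets of the calls in the first $T$ iterations with cyclic groups, and let $\mathcal G$ be their product. Sum $|\mathcal G|$ copies of $P$ with equal weights. Couple their seeds so that copy $g\in\mathcal G$ uses $g_k+\zeta_k$ at call $k$. Given the past, this seed is uniform, so (1) holds.

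For every $\zeta$, the copies run through each seed string exactly once. Thus every inner product and function difference equals its expectation on $P$. In particular, the input $b$ and output $v$ of each compression call satisfy $\|b-v\|^2\le\beta\|b\|^2$ for all seeds.

Replace that compressor by $I-(b-v)b^\top/\|b\|^2$, or by $I$ if $b=0$. Replace each noise map by the value it takes on this run. The input to a call depends only on earlier seeds, so (1) still holds, and the run is unchanged. After time $T$, use exact oracles. If $\sigma=0$, fix $\zeta=0$. □

We next record two estimates, with $\Lambda$ depending only on the method, the snapshot list and $L$. On a tame instance, the maps $o$ and $\Psi$ are Lipschitz. Two iterations with the same seeds therefore satisfy
$$\|s_+-s'_+\|\le\Lambda\big(\|s-s'\|+\|A(\theta)-A(\theta')\|\,\|o(s)\|\big). \tag{5}$$
On every instance,
$$\|S(s)\|\le\Lambda\|o(s)\|^2,\qquad \|S(s)-S(s')\|\le\Lambda\|s-s'\|\big(\|o(s)\|+\|s-s'\|\big). \tag{6}$$
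For Gram entries, (6) follows from Cauchy–Schwarz. For $h(z)-h(z')$, it follows from smoothness and $\|\nabla h(z')\|\le\|\nabla h(z)\|+L\|z-z'\|$. In particular, $\bar S_t(P,\cdot)$ is continuous when $P$ is tame.

**Lemma A.3 (From constant runs to adaptive runs).** *Fix $T$. Suppose that $\theta_H\to\theta$ and $\bar S_t(P_H,\theta_H)\to S_t^*$ for $t\le T$ as $H\to\infty$. Suppose that $\phi$ is continuous at each $(S_t^*,\theta)$ and takes the value $\theta$ there. Then there are tame instances on which the snapshots of the adaptive run converge to $S_t^*$ for all $t\le T$, uniformly in the seeds.*

*Proof.* Apply Lemma A.2 to $P_H,\theta_H,T$. On the resulting instance, let $s_t$ be the constant run. Let $s_t',\theta_t'$ be the adaptive run with $s_0'=s_0$ and $\theta'_{-1}=\theta_H$. The norms $\|o(s_t)\|$ are bounded uniformly in $H$ and the seeds.

Suppose that $\|s_t-s_t'\|\to0$ and $\theta'_{t-1}\to\theta$ uniformly, as holds at $t=0$. By (6), $S(s_t')\to S_t^*$. Continuity gives $\theta_t'\to\theta$, and (5) gives $\|s_{t+1}-s'_{t+1}\|\to0$. Induction completes the proof. □

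## B PROOF OF THEOREM 4.3

This section treats continuous scale-free rules. Appendix C.2 treats rule (4).

Fix $T$ and assume $r_*>0$, since otherwise the claim is trivial. Let $\mathcal E(S):=\|s\|^2$, which is linear in the snapshot. Since $o(0)=0$, (6) gives $\|S\|\le C\,\mathcal E(S)$ on $\mathcal S$. Hence $\{S\in\mathcal S:\mathcal E(S)=1\}$ is compact. Write $\mathcal E_a(P,\theta):=\mathcal E(\bar S_a(P,\theta))$. By rescaling, all suprema can be taken over instances with $\|s_0\|=1$.

**Step 1. Regularity of the constant rate.** By Lemma A.2, $M_a(\theta)$ is a supremum over tame instances. The zero state is fixed, so (5) shows that their functions $\mathcal E_a(P,\cdot)$ are uniformly bounded and equicontinuous. Thus $M_a$ is continuous.

Lemma A.1(ii) gives $M_{a+t}\le M_aM_t$. Therefore $r(\theta)=\inf_{a\ge1}M_a(\theta)^{1/a}$. This function is upper semicontinuous and at most $\bar M:=\max_\theta M_1(\theta)$.

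**Step 2. Weighted energy near the critical rate.** For $q>r(\theta)$, put
$$Z:=\sup_P\sum_{a\ge0}q^{-a}\mathcal E_a(P,\theta)<\infty.$$
For a given $P$, let $\tau_a:=\sum_{t\ge a}q^{-t}\mathcal E_t(P,\theta)$. Applying the definition of $Z$ to the shifted instance gives
$$\tau_a\le Zq^{-a}\mathcal E_a(P,\theta)=Z(\tau_a-\tau_{a+1}).$$
Hence $q^{-a}\mathcal E_a(P,\theta)\le\tau_a\le Z(1-1/Z)^a$ for every $P$. It follows that $r(\theta)\le q(1-1/Z)$, or equivalently
$$Z\ge\frac q{q-r(\theta)}. \tag{7}$$

**Step 3. A continuous common rate.** Fix $H\ge1$. For each $\theta$, (7) and Lemma A.2 provide a number $q_\theta\in(r(\theta),\bar M+1)$ and a tame instance $P_\theta$ for which a finite partial sum of $\sum_aq_\theta^{-a}\mathcal E_a(P_\theta,\theta)$ exceeds $H$. This inequality and the inequality $r<q_\theta$ persist on a neighborhood of $\theta$.

Choose a finite subcover, with data $(q_j,P_j)$, and a subordinate partition of unity $\psi_j$. Define
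$$q(\theta):=\sum_j\psi_j(\theta)q_j,\qquad Z_j(\theta):=\sum_{a\ge0}q(\theta)^{-a}\mathcal E_a(P_j,\theta).$$
The function $q$ is continuous, and $r(\theta)<q(\theta)\le\bar M+1$.

These series converge locally uniformly. Indeed, given $\theta_0$, choose $k$ and $q'$ with $M_k(\theta_0)^{1/k}<q'<q(\theta_0)$. Continuity and submultiplicativity give $M_a(\theta)\le C(q')^a$ for all $a$ and all $\theta$ near $\theta_0$. Thus each $Z_j$ is continuous.

For each $\theta$, some $j$ with $\psi_j(\theta)>0$ has $q_j\ge q(\theta)$. For this index, $Z_j(\theta)>H$. The continuous weights $p_j(\theta):=\max\{Z_j(\theta)-H,0\}$ therefore satisfy
$$\sum_jp_jZ_j\ge H\sum_jp_j>0. \tag{8}$$

**Step 4. A snapshot that only changes scale.** For $0\le t\le T$, define
$$\Sigma_t(\theta):=\frac{\sum_jp_j(\theta)\sum_{a\ge0}q(\theta)^{-a}\bar S_{a+t}(P_j,\theta)}{\sum_jp_j(\theta)Z_j(\theta)}.$$
These maps are continuous by the same locally uniform bound, and $\mathcal E(\Sigma_0)=1$. By Lemma A.1, truncating the sum over $a$ gives the expected snapshots of a single instance under constant $\theta$. In particular, $\Sigma_0(\theta)\in\mathcal S$.

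Shifting the summation index gives
$$q^t\Sigma_0-\Sigma_t=\frac{\sum_jp_j\sum_{a<t}q^{t-a}\bar S_a(P_j,\theta)}{\sum_jp_jZ_j}.$$
We have $\|\bar S_a(P_j,\theta)\|\le C\bar M^a$ and $q\le\bar M+1$. By (8),
$$\|\Sigma_t(\theta)-q(\theta)^t\Sigma_0(\theta)\|\le C_T/H, \tag{9}$$
where $C_T$ does not depend on $H$ or $\theta$.

**Step 5. The fixed point.** The map $\theta\mapsto\phi(\Sigma_0(\theta),\theta)$ is continuous from $\Theta$ to itself. Brouwer's theorem gives a fixed point $\theta_H$. Truncation gives an instance $P_H$ with
$$\|\bar S_t(P_H,\theta_H)-\Sigma_t(\theta_H)\|\le1/H,\qquad t\le T.$$
Let $H\to\infty$ along a subsequence on which $\theta_H\to\theta^*$, $q(\theta_H)\to q^*$ and $\Sigma_0(\theta_H)\to S^*$. Then
$$q^*\ge r_*,\qquad \mathcal E(S^*)=1,\qquad \phi(S^*,\theta^*)=\theta^*.$$
By (9), $\bar S_t(P_H,\theta_H)\to(q^*)^tS^*$. Scale invariance gives $\phi((q^*)^tS^*,\theta^*)=\theta^*$. Lemma A.3 now provides adaptive runs with $\|s_0\|^2\to1$ and $\|s_T\|^2\to(q^*)^T$. Hence $M_T(\phi)\ge r_*^T$. Since constants are rules, the two infima agree.

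**Step 6. Symmetry.** Suppose that the method and $\phi$ commute with a group of node permutations. Run the argument on the compact convex set of coefficients fixed by the group, using the deterministic instances of Lemma A.2. Replace $\Sigma_t$ by its average over all relabelings in the group. Lemma A.1 and (9) still apply. The averaged snapshot is invariant, so the map in Step 5 preserves the fixed set. The rest is unchanged. □

## C PROOF OF THEOREM 4.4 AND THE PUBLISHED RULE

### C.1 Continuous rules

Let $Q_*:=\inf_\theta Q(\theta)$. It is finite by (6) and because the zero instance is admissible. Fix $T$, $\varepsilon>0$ and $H>T$.

For each $\theta$, Lemma A.2 provides a horizon $T_\theta\ge H$ and a tame instance such that
$$\frac1{T_\theta}\sum_{a<T_\theta}c(\bar S_a)>Q_*-\varepsilon,\qquad \mathbb E\|o_a\|^2<D+\varepsilon\quad(a<T_\theta).$$
Both conditions persist near $\theta$. Choose a finite subcover with data $(T_j,P_j)$ and a subordinate partition of unity $\psi_j$. With $\varkappa:=D/(D+2\varepsilon)$, form the Krylov–Bogolyubov averages
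$$\Sigma_t(\theta):=\varkappa\sum_j\frac{\psi_j(\theta)}{T_j}\sum_{a=0}^{T_j-T-1}\bar S_{a+t}(P_j,\theta),\qquad 0\le t\le T.$$
The weights sum to at most one. By Lemma A.1, these are the expected snapshots of one instance under constant $\theta$. They are continuous in $\theta$, and their Gram traces are at most $\varkappa(D+\varepsilon)<D$.

Every snapshot with positive weight has norm at most $\Lambda(D+\varepsilon)$. Counting the terms at the ends of the sums gives
$$\|\Sigma_t-\Sigma_0\|=O(T/H),\qquad c(\Sigma_0)\ge\varkappa(Q_*-\varepsilon)-O(T/H).$$
Brouwer's theorem gives $\theta_H=\phi(\Sigma_0(\theta_H),\theta_H)$. Along a subsequence, $\theta_H\to\theta^*$ and all $\Sigma_t(\theta_H)$ converge to the same $S^*$. Continuity gives $\phi(S^*,\theta^*)=\theta^*$.

Lemma A.3 provides adaptive runs whose snapshots converge to $S^*$ for $t\le T$. The Gram trace of $S^*$ is strictly below $D$, so these runs are eventually admissible. Hence $Q_T(\phi)\ge\varkappa(Q_*-\varepsilon)$. Let $\varepsilon\to0$. □

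### C.2 Rule (4)

Rule (4) is discontinuous at $d=e=0$, but the update uses only the product
$$\gamma e=\operatorname{median}\{g_c\|e\|,\ \eta\|d\|,\ (2-g_c)\|e\|\}\,\frac e{\|e\|}.$$
The median is Lipschitz and at most $2\|e\|$. Since $\big\|e/\|e\|-e'/\|e'\|\big\|\le2\|e-e'\|/\|e\|$, the product is Lipschitz in $(d,e)$ with a dimension-free constant.

Replace the denominator in (4) by $\|e\|+\tau$. Take $\tau=\varepsilon'\|s\|$ for Theorem 4.3 and $\tau=\varepsilon'$ for Theorem 4.4. The modified rule satisfies the respective hypotheses. Because $\operatorname{clip}(ay)\ge a\operatorname{clip}(y)$ for $a\in[0,1]$, the product $\gamma e$ changes by at most $2\tau$.

The hard instances for the modified rule are tame and have uniformly bounded snapshots through time $T$. On them, the original and modified runs differ by $O(\varepsilon')$, with a constant independent of the instance. Letting $\varepsilon'\to0$ proves both bounds. In Theorem 4.4, take this limit before $\varepsilon\to0$, which preserves the margin below $D$. □

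## D PROOFS FOR DISCOUNTED GOSSIP

Take constants $\omega,\gamma$ shared by all nodes, and let $v_t$ denote the compressor output. In an eigendirection of $\omega\mathcal L$ with eigenvalue $\lambda$, (3) reads
$$b_t=-\lambda x_t+\gamma e_t,\qquad x_{t+1}=x_t+v_t,\qquad e_{t+1}=e_t-\lambda x_t-v_t. \tag{10}$$

### D.1 Lower bounds in Theorem 5.1

By the symmetric form of Theorem 4.3, it suffices to treat these constants. The nonzero eigenvalues are $\lambda_k=\omega\sin^2(\pi k/n)$ for $1\le k\le n/2$. They satisfy $\lambda_1=\omega\rho$, $\lambda_{k+1}\le4\lambda_k$ and $\lambda_{\max}\ge3\omega/4$.

**Step 1. A sustained oscillation.** We claim that $r\ge1$ if some eigenvalue satisfies
$$\frac{\lambda\gamma}{(\lambda+\gamma)^2}\ge\frac\delta{1-\delta}. \tag{11}$$
Identify $\mathbb R^2$ with $\mathbb C$. Since $\lambda\gamma\le2$, we can choose $|z|=1$ so that $\nu:=z-1$ has $|\nu|^2=\lambda\gamma$. Then (10) has the solution
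$$x_t=-\nu z^t,\quad e_t=(\nu+\lambda)z^t,\quad v_t=-\nu^2z^t,\quad b_t=\big((\lambda+\gamma)\nu+\lambda\gamma\big)z^t.$$
Put $u:=\lambda+\gamma-\lambda\gamma\in(0,\lambda+\gamma]$. Using $\operatorname{Re}\nu=-|\nu|^2/2$, we obtain
$$|b_t-v_t|^2=\lambda\gamma u^2,\qquad |b_t|^2=\lambda\gamma\big(u^2+\lambda\gamma(1+u)\big).$$
By (11), $|b_t-v_t|^2\le\beta|b_t|^2$. Multiplication by $v_0/b_0$ is therefore an admissible compressor. Using it at every node sustains this solution along the eigenvector, so $r\ge1$.

**Step 2. Where the oscillation exists.** Suppose that $\gamma\ge5\delta\omega\rho$ and $\omega\ge12\delta$. There are three cases.

- If $\gamma<\lambda_1$, the left side of (11) at $\lambda_1$ is at least $\gamma/(4\lambda_1)\ge5\delta/4$.
- If $\lambda_1\le\gamma\le\lambda_{\max}$, some eigenvalue is within a factor two of $\gamma$, and the left side is at least $2/9$.
- If $\gamma>\lambda_{\max}$, the left side at $\lambda_{\max}$ is at least $\lambda_{\max}/(4\gamma)\ge3\omega/32\ge9\delta/8$.

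Each bound is at least $12\delta/11\ge\delta/(1-\delta)$, so $r\ge1$. This proves (b), where we also use $5\delta\rho\le5/24<g_c$.

**Step 3. The remaining constants.** Suppose that $\gamma<5\delta\omega\rho$. Give every node the same state with $x=-e\neq0$, and use $\mathcal C(b)=(1-\sqrt\beta)b$. Each iteration multiplies the state by $1-(1-\sqrt\beta)\gamma$. Hence
$$r\ge(1-\delta\gamma)^2\ge1-10\delta^2\rho.$$
If instead $\omega<12\delta$, exact communication from $e=0$ gives $r\ge(1-\omega\rho)^2\ge1-24\delta\rho$. This case cannot occur at $\omega=1$. The lower bounds in (a) and (c) follow. □

### D.2 Upper bounds in Theorem 5.1

Let $w_t:=b_t-v_t$. For $\lambda>0$, system (10) with input $w$ has eigenvalues $1-\lambda$ and $1-\gamma$. Put $p:=\max\{\lambda,\gamma\}$, $p':=\min\{\lambda,\gamma\}$ and $\nu:=z-1$. The transfer function from $w$ to $b$ is
$$\mathcal H(z)=\frac{(\lambda+\gamma)\nu+\lambda\gamma}{(\nu+\lambda)(\nu+\gamma)}=\frac p{\nu+p}\Big(1+\frac{p'}p\,\frac\nu{\nu+p'}\Big).$$
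For $\lambda=0$ we have $x=-e$. The only eigenvalue is then $1-\gamma$, and $\mathcal H(z)=\gamma/(\nu+\gamma)$.

Set $\kappa=\delta^2\rho/48$ for the constants in (a), and $\kappa=\delta\rho/24$ for those in (c). In both cases $\kappa\le\delta\gamma/4$, and every nonzero mode satisfies
$$p\le1,\qquad p'/p\le\delta/12,\qquad \kappa\le p'/2,\qquad \kappa/p\le\delta/4.$$
On the circle $|z|=1-\kappa$, we have $|\nu+p|\ge p-\kappa$ and $|\nu/(\nu+p')|\le3$. Thus every mode satisfies
$$\sqrt\beta\,|\mathcal H(z)|\le\Big(1-\frac\delta2\Big)\frac{1+\delta/4}{1-\delta/4}=:\vartheta<1.$$

All eigenvalues lie strictly inside this circle. Define $\|y\|_T^2:=\sum_{t\le T}(1-\kappa)^{-2t}\mathbb E\|y_t\|^2$, summed over all modes. Contractivity and Parseval's identity give
$$\|w\|_T\le\sqrt\beta\|b\|_T\le C\|s_0\|+\vartheta\|w\|_T,$$
with $C$ independent of $T$ and of the instance. Hence $\|w\|_T$, and then $\|s\|_T$, are at most a fixed multiple of $\|s_0\|$. Therefore $r\le(1-\kappa)^2\le1-\kappa$. □

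### D.3 Proof of Proposition 5.2

In each mode put $m:=\lambda+\gamma$, $p:=\lambda\gamma$ and $y:=\gamma(x+e)=b+mx$. Then
$$x_+=x+v,\qquad b_+=b-mv-px,\qquad y_+=y-px.$$
Let $\Phi_\lambda:=\big(\|b\|^2+\|y\|^2+2p\|x\|^2/\delta\big)/m$. Conditionally on the past, $\mathbb Ev=\delta b$. Expanding the squares gives
$$\mathbb E\Phi_{\lambda,+}-\Phi_\lambda=-2\delta\|b\|^2-2p\Big(1-\frac pm\Big)\|x\|^2+2\delta p\langle x,b\rangle+\Big(m+\frac{2p}{\delta m}\Big)\mathbb E\|v\|^2.$$

Both $p$ and $p/m$ are at most $\gamma=\delta/8$. The last coefficient is therefore at most $11/8$, and $2\delta p\langle x,b\rangle\le p\|x\|^2+\frac\delta8\|b\|^2$. Summing over an orthonormal eigenbasis and using $\sum\mathbb E\|v\|^2\le\delta\sum\|b\|^2$ gives
$$\sum\big(\mathbb E\Phi_{\lambda,+}-\Phi_\lambda\big)\le-\sum\Big(\frac\delta2\|b\|^2+\frac34p\|x\|^2\Big).$$

For $\lambda\ge\rho$, use $\|y\|^2\le2\|b\|^2+2m^2\|x\|^2$ and $m/p=1/\lambda+1/\gamma$ to obtain
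$$\Phi_\lambda\le\frac{24}\delta\|b\|^2+\Big(\frac2\rho+\frac{32}{\delta^2}\Big)p\|x\|^2\le\Big(\frac3\rho+\frac{48}{\delta^2}\Big)\Big(\frac\delta2\|b\|^2+\frac34p\|x\|^2\Big).$$
For $\lambda=0$, the same bound holds because $p=0$ and $y=0$. Finally, $\sum\Phi_\lambda$ is equivalent to $\|s\|^2$, with constants depending only on $\delta$ and $\rho$. □

## E REMAINING PROOFS

**Proof of Proposition 5.3.** Apply Theorem 4.3 with state $(X,E)$ and exact gradients. It gives an instance with a unit-norm initial state $(x^i,e^i)_i$ and $\mathbb E\|s_T\|^2\ge r_*^T/2$. We reach this state in two iterations. The residual is zero at the start of both, so the discounts have no effect.

Fix a vector $a$ of norm $2+1/\sqrt\beta$. In iteration 0, use gradient noise $-a/\eta$ and exact communication. Every model becomes $a$, and the residuals remain zero.

In iteration 1, choose the noise so that $b^i=x^i+e^i-a$. Use the compressor $I-e^i(b^i)^\top/\|b^i\|^2$, which is admissible because $\|e^i\|\le1\le\sqrt\beta\|b^i\|$. The new state is $(x^i,e^i)_i$. Continue with the oracles of the hard instance.

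Multiply the $2n$ noise vectors by independent random signs to make them unbiased. The run above then has probability at least $4^{-n}$. The noise norms are bounded independently of $T$. Rescaling the whole instance by a fixed factor makes their variances at most $\sigma^2$ and does not affect the rule. □

**Proof of Corollary 5.4.** Goujaud et al. (2023) prove the following for an absolute constant $C_0$. For every constant stepsize and momentum, the worst-case asymptotic convergence factor of heavy ball, over $L$-smooth $\ell$-strongly convex functions and initial pairs, is at least $(1-C_0\ell/L)/(1+C_0\ell/L)$. Thus $r_*\ge1-4C_0\ell/L$.

Without momentum, the quadratics with curvatures $\ell$ and $L$ give $r_*\ge((L-\ell)/(L+\ell))^2$. Theorem 4.3 proves both bounds.

For the last statement, assume $r_*>0$. The limit snapshots in Step 5 of Appendix B satisfy
$$\|x_0\|^2=q^*\|x_{-1}\|^2,\qquad \|x_1-x_0\|^2=q^*\|x_0-x_{-1}\|^2,$$
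with $q^*\in[r_*,\bar M+1]$. The update and strong convexity then give
$$\eta_{\min}\ell\|x_0\|\le\big(\sqrt{q^*}+\max|m|\big)\|x_0-x_{-1}\|.$$
So the squared norms of $x_0$, $x_{-1}$ and $x_0-x_{-1}$ in $S^*$ are at least some $c_1>0$ that does not depend on the rule.

Blend $\phi$ continuously with a constant where any of these squared norms, divided by $\|s\|^2$, is below $c_1/2$. Apply Appendix B to the blended rule. It agrees with $\phi$ near every positive multiple of $S^*$, so Lemma A.3 applies to $\phi$ itself. □

## F LIMITATIONS

**Continuity and time invariance are necessary.** Consider consensus on three nodes. Let $u_1=(1,-1,0)^\top/\sqrt2$ and $u_2=(0,1,-1)^\top/\sqrt2$. For $\theta\in[-1,1]$ and $X\mathbf 1=0$, set
$$X_+=X\big(I-\max\{\theta,0\}u_1u_1^\top-\max\{-\theta,0\}u_2u_2^\top\big).$$
Every constant leaves one node untouched and has rate one. By Theorem 4.3, so does every continuous scale-free rule. However, $\|Xu_1\|^2+\|Xu_2\|^2\ge\|X\|^2/2$. The discontinuous rule that averages the pair with the larger disagreement therefore has rate at most $3/4$. Alternating between the pairs also converges linearly.

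**Initial states and bounded runs.** The theorems concern guarantees that are uniform over initial states, including the rule's memory. A rule with memory can imitate a schedule from a specially prepared start, and the theorems do not exclude a gain from doing so. Proposition 5.3 removes this qualification for the linear rate of memoryless discount rules in A-DEFEAT. Theorem 4.4 is restricted to runs with bounded observed vectors, and its best constant may depend on that bound.

**Dimension and compressors.** The worst cases range over all dimensions and all oracles satisfying (1). They give no lower bound for a fixed small dimension or for top-$k$ alone. Coordinate-wise rules such as Adam also lie outside Definition 4.2. The results are therefore compatible with the experiments of Anonymous (2026).

**Tuning and other recursions.** The best constants depend on the parameters of the class, so adaptive rules can remain useful when these are unknown. Theorem 5.1 concerns recursion (3). Other recursions, such as that of Yang et al. (2026), can have a better dependence on $\rho$.
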